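# Structured Random Orthogonal Embeddings Beyond the Mean Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Orthogonal Johnson–Lindenstrauss Transform, which applies $k$ randomly signed Hadamard-type blocks to a vector in $\mathbb R^n$ and then sub-samples. Choromanski, Rowland and Weller proved that it estimates inner products with smaller mean squared error than a Gaussian matrix. We prove that for $k\ge3$ it is better in every even moment up to order $c_k(n^h\log n)^{1/(2h+1)}$, where $h=\lfloor (k-1)/2\rfloor$, for all inputs and target dimensions. In this range its even moments are within a factor $1+o(1)$ of those of a uniformly random projection, which are minimax optimal. We obtain the same precision for failure probabilities. For the Hadamard matrix, the range is sharp up to the constant $c_k$.

## 1 Introduction

Random projections reduce dimension while approximately preserving inner products. Structured projections are fast, but their analysis usually loses constant or logarithmic factors against a Gaussian matrix. The key result of Choromanski, Rowland and Weller (2017), henceforth CRW, is an exception. They computed the mean squared error (MSE) of the *Orthogonal Johnson–Lindenstrauss Transform* (OJLT) exactly, and found it to be below the Gaussian value.

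To embed many points at once, one must control rare large errors, about which the MSE says little. We determine how far into the higher moments the advantage of the same estimator extends. Our contributions are as follows.

- In §3: For $k\ge3$ blocks, the OJLT matches a uniformly random projection on polynomial losses of degree up to a constant multiple of an explicit order $p_k(n)$. It strictly beats the Gaussian estimator in every even moment in this range.
- In §3.1: Failure probabilities also match up to a factor $1+o(1)$, down to $\exp(-o(p_k(n)))$.
- In §3.2: For the Hadamard matrix, these conclusions fail beyond a constant multiple of $p_k(n)$.

In §4 we explain why the third block matters and the fourth does not. Complete proofs are in the Appendix.

### 1.1 Background and related work

Ailon and Chazelle (2006) introduced randomized Hadamard blocks for dimensionality reduction. Products of several blocks were analyzed by Ailon and Liberty (2009) and Ailon and Rauhut (2014), and Yu et al. (2016) found three blocks effective for random features. Recently, Yang (2026) analyzed subspace embeddings with two blocks, and Zilca and Mendelson (2026) studied how well two blocks approximate a uniform rotation. Sun and Xu (2026) showed that three blocks embed arbitrary symmetric sets at the Gaussian rate, up to logarithmic factors independent of $n$, and that two blocks do not.

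These embedding bounds contain unspecified constants, so they cannot show that a structured matrix is *better* than a Gaussian one. For the OJLT, the only such comparison we know is the second-moment result of CRW. Operator-norm bounds for moments of Hadamard–diagonal ensembles appear in work on unitary designs (e.g. Du et al., 2026). Their direct conversion to a fixed input loses a power of $n$ that grows with the degree.

Our benchmark is the uniformly random projection. Skorski (2021) proved that it has optimal variance, and Epperly and Webber (2026) proved that it is minimax for sketched least squares. The minimax statement below uses a standard symmetrization of this kind.

The proofs use the classical connection between matrix Jacobi polynomials and harmonic polynomials (James and Constantine, 1974; Kashiwara and Vergne, 1978). Iterating convex concentration over blocks follows Ailon and Liberty (2009). Separating the largest coordinates in a Rademacher chaos follows Krahmer and Ward (2011). Indicators of subspaces, used in our lower bound, are the standard hard inputs for Hadamard transforms.

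## 2 The estimators and the critical order

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. Positive constants $c,C$ depend only on $k$ and may change between occurrences.

**SD-product matrices.** Let $S$ be any $n\times n$ orthogonal matrix with entries $\pm n^{-1/2}$. Let $D_1,D_2,\dots$ be independent diagonal matrices of uniform random signs, and put $M_r=SD_r\cdots SD_1$, with $M_0=I$. For an independent uniform $m$-subset $J$ of $\{1,\dots,n\}$, the OJLT estimator of $\langle x,y\rangle$ is
$$\widehat K_m^{(k)}(x,y)=\frac nm\sum_{a\in J}(M_kx)_a(M_ky)_a .$$
When $S$ is the normalized Walsh–Hadamard matrix $H$, embedding a vector takes time $O(kn\log n)$.

**Dense matrices.** Replacing $M_k$ by a Haar-distributed orthogonal matrix defines $\widehat K_m^{\rm Haar}$. The baseline is $\widehat K_m^{\rm base}(x,y)=\langle Gx,Gy\rangle/m$, where $G\in\mathbb R^{m\times n}$ has iid standard Gaussian entries. We denote the three errors $\widehat K_m(x,y)-\langle x,y\rangle$ by $R_m^{(k)}$, $R_m^{\rm Haar}$ and $R_m^{\rm base}$.

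Theorem 3.3 of CRW states that the OJLT is unbiased, with
$$\mathbb E(R_m^{(k)})^2=\frac{n-m}{m(n-1)}\Big[\langle x,y\rangle^2+\|x\|^2\|y\|^2+\sum_{r=1}^{k-1}\Big(\frac{-2}{n}\Big)^r\big(2\langle x,y\rangle^2+\|x\|^2\|y\|^2\big)+\frac{(-2)^k}{n^{k-1}}\sum_i x_i^2y_i^2\Big].\tag{1}$$

**Definition 2.1.** With $h=\lfloor(k-1)/2\rfloor$, the *critical order* is
$$p_k=p_k(n)=(n^h\log n)^{1/(2h+1)}.$$

| Blocks $k$ | 1, 2 | 3, 4 | 5, 6 | 7, 8 |
|---|---|---|---|---|
| $p_k(n)$ | $\log n$ | $(n\log n)^{1/3}$ | $(n^2\log n)^{1/5}$ | $(n^3\log n)^{1/7}$ |

## 3 Higher moments of the OJLT

**Theorem 3.1 (Key result).** *Let $k\ge3$ and let $1\le p\le c\,p_k(n)$ be an integer. For every $S$, every $1\le m\le n$, all $x,y\in\mathbb R^n$ and every real polynomial $\phi$ of degree at most $p$,*
$$\big|\mathbb E\phi(R_m^{(k)})-\mathbb E\phi(R_m^{\rm Haar})\big|\le\eta_p\,\mathbb E\big|\phi(R_m^{\rm Haar})\big|,\qquad \eta_p=C\Big(\frac{p\log n}{\sqrt n}\Big)^3 .$$

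*Proof (Sketch).* Expand the loss in orthogonal polynomials of the $2\times2$ Gram matrix of a projected orthonormal pair. The constant term is the Haar expectation. Every other term extends to a harmonic polynomial of the input, which is controlled by its values on complex vectors whose bilinear inner products vanish. On such inputs, the moments of the estimator cancel almost completely. We bound the remainder using the sub-sampling and the last two blocks, with the earlier blocks flattening the input. See §A.2. ∎

Throughout this range, $\eta_p=o(p^2/n)$. We show that the relative gap between the Haar and Gaussian moments is at least $cp^2/n$. This extends Corollary 3.4 of CRW, which is the case $p=2$.

**Corollary 3.2 (Improvement in every even moment).** *Let $k\ge3$, $1\le m\le n$ and $x,y\ne0$. For every even $p$ with $2\le p\le c\,p_k(n)$,*
$$\mathbb E(R_m^{(k)})^p<\mathbb E(R_m^{\rm base})^p .$$
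*Moreover, for every random $A\in\mathbb R^{m\times n}$ with $\mathbb EA^\top A=I$,*
$$\mathbb E(R_m^{(k)})^p\le(1+\eta_p)\sup_{O\in O(n)}\mathbb E\big(\langle AOx,AOy\rangle-\langle x,y\rangle\big)^p .$$

Thus the OJLT is asymptotically minimax among all unbiased linear embeddings, for all these losses at once.

### 3.1 Failure probabilities

Because Theorem 3.1 bounds relative error, it also controls very small probabilities.

**Theorem 3.3.** *Let $k\ge3$, $m\le n/2$, $\|x\|=1$ and $0<\varepsilon\le1/2$. Put $u=1+m\varepsilon^2$. For every integer $p$ with $Cu\le p\le c\,p_k(n)$,*
$$\left|\frac{\mathbb P\big[|\widehat K_m^{(k)}(x,x)-1|>\varepsilon\big]}{\mathbb P\big[|\widehat K_m^{\rm Haar}(x,x)-1|>\varepsilon\big]}-1\right|\le C\big(\sqrt{u/p}+\eta_p\big).$$
*In particular, the ratio tends to one as $n\to\infty$ whenever $m\varepsilon^2=o(p_k(n))$.*

The denominator is at most $2\exp(-m(\varepsilon^2/4-\varepsilon^3/6))$ (Dasgupta and Gupta, 2003). Hence the classical dimension $m=(4+O(\varepsilon))\varepsilon^{-2}\log(3/\delta)$, including its leading constant, gives failure probability at most $\delta$ when $m\le n/2$ and $\log(1/\delta)=o(p_k(n))$.

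### 3.2 Sharpness of the critical order

**Theorem 3.4.** *Let $S=H$, $k\ge1$ and $Cp_k(n)\le m\le\sqrt n$.*

*(i) If $m$ is even and $p=m$, there is a unit vector $x=y$ with*
$$\|R_m^{(k)}\|_{L^p}\ge c\,(p/p_k)^{2h+1}\|R_m^{\rm base}\|_{L^p}>\|R_m^{\rm base}\|_{L^p}.$$

*(ii) There is a unit vector $x$ with*
$$\mathbb P\big[\widehat K_m^{(k)}(x,x)\ge2\big]\ge\exp\big(-Cm\,(p_k/m)^{(2h+1)/(2h+2)}\big).$$

For the two dense estimators, the probability in (ii) is at most $e^{-m/7}$. For the OJLT it is $e^{-o(m)}$ as soon as $m/p_k\to\infty$. So the ranges in the three preceding results, which are uniform in $m$, have the correct order, including the logarithm.

## 4 Understanding the number of blocks

CRW observed from (1) that odd $k$ is preferable and that further blocks bring diminishing returns. For $k\ge2$ these effects change the MSE by a relative amount $O(1/n)$. In high moments they determine the exponent of $p_k(n)$.

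**Two measures of flatness.** For a moment of order $j$, let $N(x)$ be the norm of the $j$ largest coordinates of $x$, and let $d(x)$ be its distance to a cube of side about $\sqrt{\log n/n}$. Up to constants and smaller terms, Lemma A.5 shows that one block gives
$$d(SDx)\lesssim N(x),\qquad N(SDx)\lesssim \frac j{\sqrt n}\,d(x).$$
It therefore takes two blocks to gain one factor $j/\sqrt n$.

**An input that attains these bounds.** The Hadamard matrix exchanges a subspace of size about $j$ with its annihilator, of size about $n/j$. An event of probability $e^{-O(j)}$ can fix all the signs on the first set, so that block does not mix at all. On the second set it can only bias the signs, by $j/\sqrt n$. Alternating the two gives Theorem 3.4.

## 5 Conclusion

For $k\ge3$ Hadamard blocks, the OJLT beats the Gaussian estimator, for all inputs and target dimensions, in the even moments up to order $\Theta(p_k(n))$. With one or two blocks, this guarantee fails by order $O(\log n)$.

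Our constants are not optimized, so the results are informative for large $n$. We have not determined the critical order for each individual $m$, where it may be larger. The strict comparison with the Gaussian estimator is proved only for even moments.

# Appendix

## A Proofs of results in §3

We assume throughout that $n$ is large in terms of $k$. Adjusting the constants makes the stated ranges empty for the remaining $n$.

### A.1 Standard tools

For a vector $\epsilon$ of independent uniform signs and $q\ge2$, we use three inequalities.

- **Khintchine:** $\|\langle a,\epsilon\rangle\|_{L^q}\le\sqrt q\,\|a\|$.
- **Hanson–Wright** (Rudelson and Vershynin, 2013): if $A$ has zero diagonal, then $\|\epsilon^\top A\epsilon\|_{L^q}\le C(\sqrt q\|A\|_F+q\|A\|)$.
- **Talagrand** (see Ledoux, 2001): if $F$ is convex and $L$-Lipschitz, then $\|F(\epsilon)-\mathbb EF(\epsilon)\|_{L^q}\le CL\sqrt q$.

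We also use the following results.

- **Matrix Chernoff** (Tropp, 2011, Theorem 2.2). Sample uniformly without replacement from a family of positive semidefinite $T\times T$ matrices of norm at most one. If the expected sum has norm $\mu$, then the sum has norm at least $u\ge\mu$ with probability at most $T(e\mu/u)^u$.
- **First fundamental theorem for $O(n)$** (Goodman and Wallach, 2009). Invariant tensors are spanned by pairings of indices. Invariant polynomials of several vectors are polynomials in their inner products.
- **Banach's theorem** (1938). A homogeneous polynomial on a real or complex Hilbert space has the same norm as its symmetric multilinear form.

### A.2 Proof of Theorem 3.1

We first reduce the theorem to moments at complex null inputs (Proposition A.4). We then bound moments of a few random coordinates at such inputs (Proposition A.7), and sum over the sample (Proposition A.8).

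For both orthogonal estimators, $R_n=0$. For $m<n$, passing to the complement of $J$ gives
$$mR_m\overset{d}{=}-(n-m)R_{n-m}.\tag{2}$$
We may therefore assume $m\le n/2$. Put $\sigma_j=\sqrt{j(m+j)}$.

#### Reduction to null inputs

Let $P$ project onto the first $m$ coordinates. A *frame* is a real $n\times2$ matrix with orthonormal columns. For a Haar-random frame $X$, put $B=B(X)=nX^\top PX$ and $\rho=\|B-mI\|$.

For a unit vector $v$, multiplying $v^\top Bv$ by an independent $\chi_n^2/n$ gives a $\chi_m^2$ variable. Jensen's inequality and polarization therefore give
$$\|\rho\|_{L^q}\le C\sigma_q\qquad(q\ge1).\tag{3}$$

**Lemma A.1.** *Let $1\le j\le\sqrt n$. Every polynomial $\psi(B)$ of degree at most $j$ agrees on frames with a polynomial of degree at most $j$ in the entries of $(B-mI)/\sigma_j$, whose coefficients have absolute sum at most $C^j\mathbb E|\psi(B)|$. In particular,*
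$$|\psi(B)|\le C^j(1+\rho/\sigma_j)^j\,\mathbb E|\psi(B)|.\tag{4}$$

*Proof.* For a polynomial of degree at most $2j$ in at most three variables, the absolute sum of the coefficients is at most $C^j$ times its $L^1$ norm on a fixed cube. This follows by expanding in Legendre polynomials. It remains to bound a density from below.

For $m\ge2$, the matrix $B/n$ has the matrix beta density (Muirhead, 1982, §3.3)
$$\frac{(n-2)!}{4\pi(m-2)!(n-m-2)!}\det(U)^{(m-3)/2}\det(I-U)^{(n-m-3)/2},\qquad 0\prec U\prec I.$$
By Stirling's formula, the density of $B$ at $mI$ is at least $cm^{-3/2}$. Up to a constant, its logarithm is the sum over eigenvalues $b$ of $\frac{m-3}2\log b+\frac{n-m-3}2\log(n-b)$. On $[m,m+\sigma_j]\subset[m,3n/4]$, this function has derivative at least $-C(b-m+1)/b$. It therefore decreases by at most $C\sigma_j(\sigma_j+1)/(m+\sigma_j)\le Cj$. Hence $(B-mI)/\sigma_j$ has density at least $e^{-Cj}$ on $\{0\prec U\prec I\}$, which contains a fixed cube.

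For $m=1$ we have $B=\xi\xi^\top$, where $\xi\in\mathbb R^2$ has density $\frac{n-2}{2\pi n}(1-\|\xi\|^2/n)^{(n-4)/2}$. Thus $\xi/\sqrt j$ has density at least $e^{-Cj}$ on $[-1,1]^2$. Apply the coefficient bound to $\psi(\xi\xi^\top)$. Every monomial of even degree in $\xi/\sqrt j$ is a monomial in $B/j$. Since $j\le\sigma_j\le\sqrt2j$, changing variables to $(B-I)/\sigma_j$ costs a factor $C^j$. ∎

Call $Z\in\mathbb C^{n\times2}$ *null* if $Z^\top Z=0$, with no complex conjugation. Call a polynomial $F(Z)$ *harmonic* if $\sum_i\partial_{i\alpha}\partial_{i\beta}F=0$ for all $\alpha,\beta\in\{1,2\}$. Orthogonal matrices preserve both properties.

**Lemma A.2.** *Suppose the real polynomial $\psi(B)$ has degree at most $j$ and is orthogonal in $L^2$ to all polynomials in $B$ of degree less than $j$. Let $\psi^{\rm top}$ be its homogeneous part of degree $j$. There is a homogeneous harmonic polynomial $F$ of degree $2j$ that equals $\psi(B(X))$ on frames and $\psi^{\rm top}(nZ^\top PZ)$ on null matrices.*

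*Proof.* In the Fischer inner product, multiplication by $(Z^\top Z)_{\alpha\beta}$ is adjoint to $\sum_i\partial_{i\alpha}\partial_{i\beta}$. Orthogonal projection onto the harmonic polynomials therefore gives
$$\psi^{\rm top}(nZ^\top PZ)=F(Z)+\sum_{\alpha,\beta}(Z^\top Z)_{\alpha\beta}\,F_{\alpha\beta}(Z),$$
with $F$ harmonic and invariant under $O(m)\times O(n-m)$. This proves the claim on null matrices.

On frames, $r(X)=\psi(B(X))-F(X)$ agrees with a polynomial of degree at most $2j-2$. Average that polynomial over $O(m)\times O(n-m)$. By the first fundamental theorem and $X^\top X=I$, we find that $r$ is a polynomial in $B$ of degree less than $j$. Thus $\mathbb E[r\psi]=0$.

Also $\mathbb E[rF]=0$. Indeed, the moments of $X$ are combinations of pairings of row indices. Since $F$ has the larger degree, every pairing contracts two indices of $F$, which gives zero. Hence $\mathbb Er^2=0$, and $r$ vanishes on all frames by continuity. ∎

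**Lemma A.3.** *If $F$ is harmonic and homogeneous of degree $t\le\sqrt{n/40}$, then for every frame $X$,*
$$|F(X)|\le2^{t+1}\sup\{|F(Z)|:Z\text{ null},\ \|Z\|_F\le1\}.$$

*Proof.* Let $L$ be the maximum of $|F|$ on the complex Frobenius unit ball, attained at $Y$. Choose a real four-dimensional subspace $V$ containing the real and imaginary parts of the columns of $Y$. Let $O:V\to V^\perp$ be a uniformly random isometric embedding. Then $Z=Y+\mathrm iOY$ is null and $\|Z\|_F^2\le2$. Write $OY=\sum_{a=1}^4y_ac_a^\top$, where $(y_a)$ is a Haar orthonormal system in $V^\perp$ and the fixed vectors $c_a\in\mathbb C^2$ satisfy $\sum_a\|c_a\|\le2$.

Let $\kappa_s$ be the supremum of $|\mathbb E\Psi(y_{a_1},\dots,y_{a_s})|$ over all labels and all $s$-linear forms $\Psi$ on $\mathbb R^n$ of norm at most one that are traceless in every pair of slots. Then $\kappa_0=1$, and $\kappa_s=0$ for odd $s$.

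Work in coordinates on $V^\perp$. Differentiate the invariance of $\mathbb E[(y_{a_1})_l\prod_{q\ge2}(y_{a_q})_{i_q}]$ under rotations of the $(i_1,l)$-plane, and sum over $l$. Contracting with $\Psi$ gives
$$(n-5)\,\mathbb E\Psi(y_{a_1},\dots,y_{a_s})=\sum_{q=2}^s\mathbb E\big[\mathbf 1_{a_1=a_q}\Psi^{\rm tr}_q-\Psi^{\rm sw}_q\big].$$
Here $\Psi_q^{\rm sw}$ has arguments $1$ and $q$ exchanged, and $\Psi^{\rm tr}_q$ has these two slots traced over $V^\perp$. This trace is minus the trace over $V$, so it is a sum of four traceless forms of norm at most one. Therefore $(n-5)\kappa_s\le(s-1)(4\kappa_{s-2}+\kappa_s)$. For $2l\le t$ this gives $\kappa_{2l}\le(2l-1)!!\,(8/n)^l$.

Expand $F(Y+\mathrm iOY)$ multilinearly. Harmonicity makes the resulting forms in the $y_a$ traceless, and Banach's theorem bounds their norms. We obtain
$$|\mathbb EF(Z)-F(Y)|\le L\sum_{l\ge1}\binom t{2l}4^l\kappa_{2l}\le L\big(e^{16t^2/n}-1\big)\le L/2 .$$
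Thus $L\le2\mathbb E|F(Z)|$. Homogeneity and $\|X\|_F^2=2$ finish the proof. ∎

For a null $Z$ with $\|Z\|_F\le1$, let $g_a\in\mathbb C^2$ be the rows of $\sqrt nM_kZ$. Put
$$Q=\sum_{a\in J}g_ag_a^\top,\qquad \Omega_j=\sup\Big|\mathbb E\prod_{l=1}^jQ_{\alpha_l\beta_l}\Big|,$$
where the supremum is over all such $Z$ and all indices.

**Proposition A.4.** *For $p\le p_k$ and $\deg\phi\le p$,*
$$\big|\mathbb E\phi(R_m^{(k)})-\mathbb E\phi(R_m^{\rm Haar})\big|\le\mathbb E|\phi(R_m^{\rm Haar})|\sum_{j=1}^p\Big(\frac{C\sigma_p}{\sigma_j^2}\Big)^j\Omega_j .$$

*Proof.* Choose a frame $X_0$ whose span contains $x$ and $y$, and let $\Pi$ be a uniform permutation matrix. For one polynomial $f$ of degree at most $p$, the Haar loss has the law of $f(B)$ and the OJLT loss has the law of $f(B(\Pi M_kX_0))$. Decompose $f=\sum_{j=0}^pf_j$ orthogonally by degree under the Haar law, so that $f_0=\mathbb Ef$.

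By (3) and (4), $\|f\|_{L^2}\le C^p\mathbb E|f|$. Cauchy–Schwarz then gives $\mathbb E[|f|\rho^p]\le(C\sigma_p)^p\mathbb E|f|$. By Hölder's inequality for the measure weighted by $|f|$, the same bound holds with both exponents $p$ replaced by any $j\le p$. Applying (4) to $f_j$,
$$\|f_j\|_{L^2}^2=\mathbb E[ff_j]\le\|f_j\|_{L^2}\,(C\sigma_p/\sigma_j)^j\,\mathbb E|f| .$$
By Lemma A.1, $f_j$ has a representative whose degree-$j$ coefficients in $B$ have absolute sum at most $(C\sigma_p/\sigma_j^2)^j\mathbb E|f|$.

Let $F_j$ be its harmonic extension from Lemma A.2. The polynomial $Z\mapsto\mathbb EF_j(\Pi M_kZ)$ is harmonic. At $X_0$ it equals the OJLT expectation of $f_j$, and at a null $Z$ it equals $\mathbb Ef_j^{\rm top}(Q)$. Lemma A.3 applies because $p_k=o(\sqrt n)$. Summing over $j\ge1$ proves the proposition. ∎

#### Moments of a few coordinates

Fix $2\le j\le p_k$, and set
$$\tau=\sqrt{8\log n/n},\qquad T=\lceil n^{1/(4k)}\rceil .$$
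Note that $Tp_k\le\sqrt n$. Let $N(x)$ be the Euclidean norm of the $j$ largest coordinates of $x$ in absolute value. Let $d(x)$ be the Euclidean distance from $x$ to $[-\tau,\tau]^n$.

**Lemma A.5.** *For real $x$ with $\|x\|\le1$,*
$$\|N(M_{k-2}x)\|_{L^{2j}}^2+\|d(M_{k-1}x)\|_{L^{2j}}^2\le C\big((j^2/n)^h+j\tau^2\big).$$

*Proof.* Hoeffding's inequality gives $\mathbb P[\|SDx\|_\infty>\tau]\le2n^{-3}$. Hence $\mathbb Ed(SDx)\le\tau$ and $\mathbb EN(SDx)\le2\sqrt j\tau$. Both functions are convex in the signs.

Removing the $j$ largest coordinates of $x$ changes $d(SDx)$ by at most $N(x)$. Afterwards its Lipschitz constant is at most $N(x)/\sqrt j$. Talagrand's inequality gives
$$\|d(SDx)\|_{L^{2j}}\le\tau+CN(x).$$
The Lipschitz constant of $N(SDx)$ is at most $\sup_v\|\operatorname{diag}(x)S^\top v\|$, over $j$-sparse unit vectors $v$. Since $\|S^\top v\|_\infty\le\sqrt{j/n}$, this is at most $\tau+\sqrt{j/n}\,d(x)$. Therefore
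$$\|N(SDx)\|_{L^{2j}}\le C\big(\sqrt j\tau+(j/\sqrt n)\,d(x)\big).$$
Start from $N(x),d(x)\le1$ and induct on $r\le k$. This gives
$$\|N(M_rx)\|_{L^{2j}}\le C\big(\sqrt j\tau+(j/\sqrt n)^{\lceil r/2\rceil}\big),\qquad \|d(M_rx)\|_{L^{2j}}\le C\big(\sqrt j\tau+(j/\sqrt n)^{\lfloor r/2\rfloor}\big).$$
Finally, $\lceil(k-2)/2\rceil=\lfloor(k-1)/2\rfloor=h$. ∎

Let $a_1,\dots,a_j$ be uniformly random distinct rows, independent of the signs. Put $v_i=\sqrt n(S_{a_li})_{l\le j}\in\{\pm1\}^j$, so that $\sum_iv_iv_i^\top=nI$. Define
$$\Theta=\max_{|A|=T}\frac1T\Big\|\sum_{i\in A}v_iv_i^\top\Big\|\le j.$$
By this definition, for every complex matrix $\lambda$ with $j$ rows,
$$\#\{i:\|\lambda^\top v_i\|^2>\Theta\|\lambda\|_F^2\}<T.\tag{5}$$

**Lemma A.6.** $\|\Theta\|_{L^j}\le C(T+j/\log n)$.

*Proof.* For fixed $A$, the quantity in the maximum is the norm of $\sum_l(n/T)S_{a_l,A}^\top S_{a_l,A}$. Each summand has norm one and mean $I/T$. For $u\ge ej/\sqrt T$, matrix Chernoff and a union bound give
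$$\mathbb P[\Theta\ge u]\le n^T\,T\,T^{-u/2}\le n^{T+1-u/(8k)}.$$
Integrating this tail proves the claim. ∎

Define
$$b_j=\min\{j,\ T+j/\log n\}\,(j^2/n)^h,\qquad \delta_j=\frac{j\log n}{\sqrt n}+\sqrt{b_j}+b_j .$$

**Proposition A.7.** *Let $Z$ be null with $\|Z\|_F\le1$. For nonnegative integers $\gamma_{l\alpha}$ with sum $2j$,*
$$\Big|\mathbb E\prod_{l,\alpha}g_{a_l\alpha}^{\gamma_{l\alpha}}\Big|\le(C\delta_j)^j\prod_{l,\alpha}\sqrt{\gamma_{l\alpha}!}.$$

*Proof.* Let $w_i\in\mathbb C^2$ be the rows of $W=M_{k-1}Z$. Put
$$\omega=\max_i\|w_i\|,\qquad \mathcal E=\sum_{\alpha,\beta}\Big\|\sum_iw_{i\alpha}w_{i\beta}\,v_iv_i^\top\Big\| .$$
Clip the real and imaginary parts of all entries of $W$ to $[-\tau,\tau]$. This writes $w_i=w_i'+w_i''$ with $\|w_i'\|\le2\tau$. Put
$$\mathcal D=\sum_i\|w''_i\|^2,\qquad\Delta=\mathcal E+Tj\omega^2+\Theta\mathcal D+j\sqrt n\,\tau^2 .$$

**The last block.** Condition on everything except $D_k$. For $\lambda\in\mathbb C^{j\times2}$, the generating function of $(g_{a_l\alpha})$ is
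$$\Phi(\lambda)=\prod_i\cosh\zeta_i,\qquad\zeta_i=v_i^\top\lambda w_i .$$
For complex $\zeta$,
$$|\cosh\zeta|\le\exp\big(\tfrac12\operatorname{Re}\zeta^2+C\min\{|\zeta|^4,|\zeta|^2\}\big).$$
This follows from Taylor's theorem for $|\zeta|\le1$, and from $|\cosh\zeta|\le e^{|\zeta|^2/2}$ otherwise.

We have $|\sum_i\zeta_i^2|\le\mathcal E\|\lambda\|_F^2$. For the exceptional indices in (5), use $|\zeta_i|^2\le j\omega^2\|\lambda\|_F^2$. For the others, split $w_i$ and use $\min\{|a+b|^4,|a+b|^2\}\le16|a|^4+4|b|^2$. Since $\sum_i\|\lambda^\top v_i\|^4\le jn\|\lambda\|_F^4$, we get
$$\sum_i\min\{|\zeta_i|^4,|\zeta_i|^2\}\le(Tj\omega^2+4\Theta\mathcal D)\|\lambda\|_F^2+C\tau^4jn\|\lambda\|_F^4 .$$
Thus $|\Phi(\lambda)|\le e^{Cj}$ whenever $\|\lambda\|_F^2\le j/\Delta$. Cauchy's estimate with radii $\sqrt{\gamma_{l\alpha}/(2\Delta)}$ bounds the conditional moment by $(C\Delta)^j\prod\sqrt{\gamma_{l\alpha}!}$. It remains to prove $\|\Delta\|_{L^j}\le C\delta_j$.

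Hoeffding's inequality gives $\|\omega^2\|_{L^j}\le C(j+\log n)/n$, and $Tj\le\sqrt n$. Also, $\Theta$ is independent of $\mathcal D$. Together with Lemmas A.5 and A.6, these facts bound every term of $\Delta$ except $\mathcal E$.

**The preceding block.** Let $x,x'$ be any of the real or imaginary parts of the columns of $Z$. Put $u=M_{k-1}x$, $u'=M_{k-1}x'$ and
$$E=\sum_iu_iu_i'(v_iv_i^\top-I).$$
Since $W^\top W=0$, each matrix in $\mathcal E$ is a combination of four such matrices with coefficients of modulus one. A $1/4$-net of the unit sphere in $\mathbb R^j$ has at most $9^j$ points. It therefore suffices to show $\|z^\top Ez\|_{L^j}\le C\delta_j$ for each fixed unit vector $z$.

The numbers $t_i=(v_i^\top z)^2$ are at most $j$ and have average one. Put $t_i'=t_i\mathbf 1_{t_i\le\Theta}$, and let $\bar t$ be the average of the $t'_i$. By (5),
$$\Big|z^\top Ez-\sum_iu_iu_i'(t_i'-\bar t)\Big|\le Tj(\omega^2+1/n),$$
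and the right side has $L^j$ norm at most $C\delta_j$. The sum on the left equals $y^\top D_{k-1}\Gamma D_{k-1}y'$, where
$$y=M_{k-2}x,\qquad y'=M_{k-2}x',\qquad\Gamma=S^\top\operatorname{diag}(t_i'-\bar t)\,S .$$
We have $\|\Gamma\|\le\Theta$. Because all entries of $S$ have the same magnitude, $\Gamma$ has zero diagonal, and each row has squared norm $n^{-1}\sum_i(t_i'-\bar t)^2\le\Theta$.

Condition on $y,y'$ and the rows $a_l$. Put $N_0=N(y)+N(y')$. Let $A$ consist of the positions of the $j$ largest coordinates of $y$ and of $y'$. Both vectors have norm at most $\sqrt2N_0$ on $A$, and entries at most $N_0/\sqrt j$ outside $A$. Split the quadratic form accordingly.

- The $A\times A$ part is at most $2\Theta N_0^2$.
- Each mixed part has $L^j$ norm at most $\sqrt2\Theta N_0^2$, by Khintchine's inequality conditional on the signs in $A$.
- The remaining coefficient matrix has Frobenius norm at most $N_0\sqrt{\Theta/j}$ and operator norm at most $\Theta N_0^2/j$, so Hanson–Wright applies.

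The conditional $L^j$ norm is therefore at most $C(\sqrt\Theta N_0+\Theta N_0^2)$. By independence and Lemmas A.5 and A.6,
$$\|\Theta N_0^2\|_{L^j}\le C(b_j+j^2\log n/n).$$
This gives the required bound $C\delta_j$. ∎

#### Summing over the sample

**Proposition A.8.** *We have $\Omega_1=0$, $\Omega_2\le2^kmn^{1-k}$, and $\Omega_j\le(C\sigma_j\delta_j)^j$ for $3\le j\le p_k$.*

*Proof.* Unbiasedness gives $\mathbb EQ=mZ^\top Z=0$.

For $j=2$, consider $\mathbb E[\widehat K_m^{(k)}(x,y)\widehat K_m^{(k)}(x',y')]$ for the three ways to pair four vectors. Polarizing (1) determines the sum of any two of these, and hence each one. Each is a combination of products of inner products, plus
$$\frac{n-m}{m(n-1)}\frac{(-2)^k}{n^{k-1}}\sum_ix_iy_ix_i'y_i' .$$
The identity extends multilinearly to complex vectors. On the columns of $Z$ the inner products vanish, and the sum has modulus at most one. Multiplying by $m^2$ bounds $\Omega_2$.

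For general $j$, put $\xi_a=\mathbf 1_{a\in J}-m/n$. Since $\sum_ag_ag_a^\top=0$, we have $Q=\sum_a\xi_ag_ag_a^\top$. Expand the product defining $\Omega_j$. Group the terms by the partition $\pi$ of $\{1,\dots,j\}$ that records equal row indices. Suppose $\pi$ has $s$ singletons and $r$ larger blocks, so that $2r+s\le j$. By Proposition A.7 and $\sqrt{(2l)!}\le2^ll!$, its contribution is at most
$$(n)_{r+s}\,|\mu_\pi|\,(C\delta_j)^j\prod_{\beta\in\pi}|\beta|!.$$
Here $(n)_l$ is the falling factorial, and $\mu_\pi=\mathbb E\prod_{\beta\in\pi}\xi_{a_\beta}^{|\beta|}$ for distinct rows $a_\beta$.

Condition on the $r$ variables of the larger blocks. The other $n-r$ variables are exchangeable. Their sum has modulus at most $j$, and their squares sum to at most $m$. The conditional mean of the product over the singletons is $s!\,e_s/(n-r)_s$, where $e_s$ is the $s$th elementary symmetric polynomial of these variables.

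Put $\vartheta=j/\sigma_j\le1$. On the circle $|z|=\vartheta$, their generating function satisfies
$$\prod_a|1+z\xi_a|\le\exp(\vartheta j+\vartheta^2m/2)\le e^{2j}.$$
Hence $|e_s|\le e^{2j}\vartheta^{-s}$. The product over the larger blocks has expected modulus at most $(2m/n)^r$, because $|\xi_a|^{|\beta|}\le\mathbf 1_{a\in J}+m/n$. Using $m\le j\vartheta^{-2}$ and $s!\le j^s$, we obtain
$$(n)_{r+s}|\mu_\pi|\le e^{2j}(2m)^rs!\,\vartheta^{-s}\le C^jj^{r+s}\vartheta^{-j}.$$
The sum of $\prod_\beta|\beta|!$ over partitions with $l$ blocks is $\binom{j-1}{l-1}j!/l!$. Therefore
$$\Omega_j\le(C\delta_j)^j\,\vartheta^{-j}\,j!\sum_l\frac{j^l}{l!}\le(C\sigma_j\delta_j)^j.\qquad∎$$

*Proof of Theorem 3.1.* Let $p\le c_0p_k$ with $c_0\le1$, and insert Proposition A.8 into Proposition A.4. The term $j=1$ vanishes. The term $j=2$ is at most $Cp^2/n^2$, since $k\ge3$. As $\sigma_p/\sigma_j\le p/j$, each later term is at most $(C_1\delta_jp/j)^j$, where $C_1$ does not depend on $c_0$.

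Since $h\ge1$ and $(p_k^2/n)^h=(\log n)/p_k$, every $j\le p$ satisfies
$$(p/j)^2b_j\le(T+p/\log n)(p^2/n)^h\le\frac{T\log n}{p_k}+c_0^3 .$$
Choose $c_0$ small and then $n$ large. Then $b_j\le1$ and $C_1\delta_jp/j\le1/2$ for all $j\le p$. The terms with $j>\log^2n$ therefore sum to $O(n^{-2})$.

For $j\le\log^2n$, the bound $b_j\le j^3/n$ gives $\delta_jp/j\le3p\log n/\sqrt n=o(1)$. These terms start at $j=3$, so they sum to at most $C(p\log n/\sqrt n)^3$. ∎

### A.3 Proof of Corollary 3.2

We need a quantitative gap between the two dense estimators.

**Lemma A.9.** *For $m\le n/2$ and even $2\le p\le\sqrt n$,*
$$\mathbb E(R_m^{\rm base})^p\ge(1+cp^2/n)\,\mathbb E(R_m^{\rm Haar})^p .$$

*Proof.* Normalize so that $\|x\|=\|y\|=1$ and $\langle x,y\rangle\ge0$, and write $R=R_m^{\rm Haar}$. We may assume $\mathbb ER^p\ge\frac12\mathbb E(R_m^{\rm base})^p$, since otherwise the claim holds. The Gaussian error has variance at least $1/m$. Its cumulant of order $l\ge2$ is a positive multiple of $(\langle x,y\rangle+1)^l+(\langle x,y\rangle-1)^l\ge0$. Hence
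$$\mathbb ER^p\ge\tfrac12(p-1)!!\,m^{-p/2}\ge\tfrac12\big(p/(em)\big)^{p/2}\ge2^{p-1}e^{-2m}.\tag{6}$$

In the polar decomposition $G=(GG^\top)^{1/2}O_m$, the matrix $O_m$ has Haar orthonormal rows and is independent of $GG^\top$. Put $x'=\sqrt{n/m}\,O_mx$, define $y'$ likewise, and let $L=\|x'\|\|y'\|$. Then $R=\langle x',y'\rangle-\langle x,y\rangle$. Conditionally on $O_m$,
$$R_m^{\rm base}\overset d=R+\nu_+(s_1-1)-\nu_-(s_2-1),\qquad\nu_\pm=\tfrac12\big(L\pm\langle x',y'\rangle\big),$$
where $s_1,s_2$ are independent $\chi_n^2/n$ variables. By Jensen's inequality, the conditional $p$th moment is always at least $R^p$.

We have $|R|\le L+1$. The Chernoff bound for a random projection gives $\mathbb P[L<\varepsilon_0]\le2(e\varepsilon_0)^{m/2}$ for $\varepsilon_0<1$. By (6), for a small absolute constant $\varepsilon_0$, the event $L\ge\varepsilon_0$ carries at least half of $\mathbb ER^p$.

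On this event, $\max\nu_\pm\ge L/2\ge c|R|$. By convexity, we may discard the smaller noise term and shrink the larger coefficient. The conditional moment is thus at least $R^p\,\mathbb E(1\pm c(s_1-1))^p$, for one choice of sign. For all real $z$,
$$(1+z)^p\ge1+pz+\binom p2\max\{z,0\}^2.$$
The positive and negative parts of $s_1-1$ both have second moment at least $c/n$. So the conditional moment is at least $(1+cp^2/n)R^p$ on this event, which proves the lemma. ∎

*Proof of Corollary 3.2.* For $m\le n/2$, the first claim follows from Theorem 3.1, Lemma A.9 and $\eta_p=o(p^2/n)$. For $n/2<m<n$, use (2). It suffices to note that $\mathbb E(mR_m^{\rm base})^p$ is nondecreasing in $m$, because $mR_m^{\rm base}$ is a sum of $m$ iid centered variables. For $m=n$, the OJLT error is zero.

For the second claim, bound the supremum below by the average over a Haar matrix $O$. List the $m$ largest eigenvalues of $A^\top A$ in uniformly random order as $\lambda_1,\dots,\lambda_m$. Each has mean $n/m$. The variable $\langle AOx,AOy\rangle$ has the law of $\sum_{i\le m}\lambda_i(Ox)_i(Oy)_i$, with $O$ independent of the $\lambda_i$. Jensen's inequality conditional on $O$ bounds the average below by $\mathbb E(R_m^{\rm Haar})^p$. Now apply Theorem 3.1. ∎

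### A.4 Proof of Theorem 3.3

Let $Y=m\widehat K_m^{\rm Haar}(x,x)$, so that $Y/n\sim\mathrm{Beta}(m/2,(n-m)/2)$. Put $q=\lfloor p/2\rfloor$, and let $t_1<\dots<t_q$ be the zeros of the $q$th orthogonal polynomial $P_q$ of $Y$.

We use the Chebyshev–Markov–Stieltjes construction (Szegő, 1975, §3.41). For $1<i<q$, it provides polynomials $f_i^\pm$ of degree at most $2q-2$ such that
$$f_i^-\le\mathbf 1_{(t_i,\infty)}\le\mathbf 1_{[t_i,\infty)}\le f_i^+\ \text{ on }\mathbb R,\qquad \mathbb P[Y>t_{i+1}]\le\mathbb Ef_i^-(Y)\le\mathbb Ef_i^+(Y)\le\mathbb P[Y>t_{i-1}].$$

Fix $t=m(1\pm\varepsilon)$, and let $\delta$ be the corresponding tail probability of $Y$. Put $\ell=\frac14\sqrt{m/u}$ and $\mathcal I=[t-\ell,t+\ell]$. Then $\mathcal I\subset[m/4,7m/4]$, and every point of $\mathcal I$ is within $\sqrt{2mu}$ of $m$.

**Spacing of the zeros.** By the Jacobi differential equation, $v(z)=z^{m/4}(1-z)^{(n-m)/4}P_q(nz)$ satisfies
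$$v''+\Big(\frac{q(q+n/2-1)}{z(1-z)}-\frac{\psi^2}4-\frac{\psi'}2\Big)v=0,\qquad\psi(z)=\frac m{2z}-\frac{n-m}{2(1-z)}=\frac{m-nz}{2z(1-z)}.$$
Here $\psi'<0$. For $nz\in\mathcal I$, the coefficient of $v$ is at least $(cq-Cu)n^2/m$, which is at least $cqn^2/m$ by the assumption on $p$. By Sturm's comparison theorem, every subinterval of $\mathcal I$ of length $w=C\sqrt{m/q}$ contains a zero of $P_q$. The assumption on $p$ also gives $3w\le\ell$.

**Sandwiching the tail.** On $\mathcal I$, the logarithmic derivative of the density of $Y$ is $O(\sqrt{u/m})$. So the density varies there by a bounded factor. Half of $\mathcal I$ lies in the tail, and hence
$$\mathbb P[|Y-t|\le3w]\le C(w/\ell)\,\delta\le C\sqrt{u/p}\;\delta.$$
Choose $i$ with $t_i\le t<t_{i+1}$. For the upper tail take $(f^-,f^+)=(f_{i+1}^-,f_i^+)$. For the lower tail take $(f^-,f^+)=(1-f_i^+,1-f_{i+1}^-)$. In either case the tail indicator lies between $f^-$ and $f^+$, and
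$$\mathbb E(f^+-f^-)(Y)\le C\sqrt{u/p}\;\delta,\qquad\mathbb E|f^\pm(Y)|\le C\delta .$$
Apply Theorem 3.1 to $f^\pm$. The OJLT tail probability differs from $\delta$ by at most $C(\sqrt{u/p}+\eta_p)\delta$. Adding the two tails proves the theorem. ∎

### A.5 Proof of Theorem 3.4

Both claims follow from one lower bound.

**Proposition A.10.** *Let $S=H$, $\log n\le q\le\sqrt n$ and $m\ge q$. There is a unit vector $x$ with*
$$\mathbb P\big[m\widehat K_m^{(k)}(x,x)\ge c\,q\,(q/p_k)^{2h+1}\big]\ge e^{-Cq}.$$

*Proof.* Index the coordinates by $\mathbb F_2^{\log_2n}$. Choose a subspace $V$ of size $s\in(q/2,q]$, and let $x$ be its normalized indicator. The matrix $H$ exchanges the normalized indicators of $V$ and $V^\perp$. Put $\beta=s/\sqrt n\le1$.

Define a new law $\widetilde{\mathbb P}$ under which the signs remain independent. In odd-numbered blocks they have mean one on $V$. In even-numbered blocks they have mean $\beta$ on $V^\perp$. All other means are zero. The squared means sum to $s$ in each block, so the likelihood ratio has second moment at most $e^{ks}$ under $\mathbb P$.

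By independence of the blocks,
$$\sqrt n\,\widetilde{\mathbb E}M_kx=\mu\mathbf 1_{V'},\qquad\mu=\beta^h\sqrt s,$$
where $V'=V^\perp$ if $k=2h+1$, and $V'=V$ if $k=2h+2$.

Fix $L\subset V'$ of size $l=\lfloor q/\log n\rfloor$, and let $\Lambda$ be the average of $\sqrt n(M_kx)_a$ over $a\in L$. Since $\Lambda\le\sqrt n$ and $\widetilde{\mathbb E}\Lambda=\mu$,
$$\widetilde{\mathbb P}[\Lambda\ge\mu/2]\ge\mu/(2\sqrt n)\ge n^{-k}.$$
Cauchy–Schwarz gives $\mathbb P[\Lambda\ge\mu/2]\ge n^{-2k}e^{-ks}\ge e^{-3kq}$. Independently, $L\subset J$ with probability at least $n^{-l}\ge e^{-q}$. When both events occur,
$$m\widehat K_m^{(k)}(x,x)\ge\frac{l\mu^2}4\ge\frac{c\,q^{2h+2}}{n^h\log n}=c\,q\,(q/p_k)^{2h+1}.\qquad∎$$

*Proof of Theorem 3.4.* For (i), take $q=p=m$. Proposition A.10 gives $\|\widehat K_m^{(k)}(x,x)\|_{L^p}\ge c(p/p_k)^{2h+1}$. On the other hand, $\|\chi_m^2/m\|_{L^p}\le1+2p/m=3$, so $\|R_m^{\rm base}\|_{L^p}\le4$. The claim follows once $p/p_k$ exceeds a sufficiently large constant.

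For (ii), take $q=C_2\,m\,(p_k/m)^{(2h+1)/(2h+2)}$, with $C_2\ge1$ chosen so that the threshold in Proposition A.10 is at least $2m$. The assumption $m\ge Cp_k$ ensures that $\log n\le p_k\le q\le m$. The proposition then gives the stated probability. ∎
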